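\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wo}[1]{\mathtt{#1}}

\title{Exponentially Slow Convergence of Stochastic Subgradient Placement with Fixed Rectified Linear Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yue, Dai and Yu model global placement by the exact wirelength plus a piecewise-linear hat penalty for overlap. They bound the subgradients away from zero outside the Clarke-stationary set and give a convergence theorem, without a rate, for a stochastic subgradient method. This paper shows how far these guarantees can be made quantitative when the penalty parameters are fixed. For cells with integer sides at most $B$, the answer is governed by $\lcm(1,\dots,2B)$. We construct instances of size polynomial in $B$, with terminals, repeated nets and pin offsets, in which the cells operate as a mechanical binary counter. Their least positive slope is $e^{-(2+o(1))B}$, and descent from a certain legal placement to stationarity takes a path of length $e^{(2+o(1))B}$. From a uniformly random start, with high probability, the method needs a total step size of $e^{(4-o(1))B}$ to approach any stationary point. Here the noise is unbiased, and the step sizes and the accumulated noise variance are at most a fixed inverse power of $B$. The three exponents are optimal for a class of trajectories that also contains the implicit subgradient method. A lower bound of $\exp(\Omega(n^{1/5}))$ iterations for $n$ cells holds without pin offsets, for every fixed square-summable schedule, under a second-moment bound on the noise.
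\end{abstract}

\section{Introduction}

Global placement assigns positions to the rectangular cells of a circuit so that the wires are short and the cells do not overlap. Most analytical placers smooth the half-perimeter wirelength (HPWL), but several work with it directly~\cite{zhu,ydy,ceplace}. Yue, Dai and Yu~\cite{ydy} add a hat-shaped penalty for every pair of cells and minimize the resulting piecewise-affine function by a random batch splitting method (RBSM). Two results support this design. Their Theorem~2 bounds all subgradients outside the Clarke-stationary set $S$ below by a constant $\beta>0$, which is presented as the absence of vanishing gradients. Their Theorem~4 states that the iterates approach $S$ almost surely. Neither $\beta$ nor the convergence time is estimated.

Earlier work on such questions falls into three groups. The first gives positive results. Asymptotic convergence on tame functions is due to Davis et al.~\cite{ddkl}, and Chzhen and Schechtman~\cite{cs} recently obtained rates on semialgebraic functions, with constants that depend on the function. The second group gives black-box lower bounds. Kornowski and Shamir~\cite{ks} showed that, for every local-oracle algorithm, some Lipschitz function forces exponentially many queries before an approximately stationary point is approached. The third group constructs explicit slow landscapes. Du et al.~\cite{du} delay randomly initialized gradient descent at a chain of saddle points. Jarre~\cite{jarre} proved that piecewise-linear descent paths of a variant of Nesterov's smooth Chebyshev--Rosenbrock function have exponentially many segments. The piecewise-affine version of that function has exponentially many Clarke-stationary points~\cite{go}.

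None of these lower bounds applies to a placement objective, whose terms involve only differences of coordinates. There is even a reason to expect a polynomial bound: wirelength gradients are integer vectors, and the slopes of the hats are fractions with small denominators. Moreover, a method that is delayed at saddle points is already close to $S$. A lower bound for approaching $S$ needs a long route on which there is no stationary point of any kind.

In this paper, we build such a route from rectangles. Let the cell sides be integers at most $B$, and put
\[
\Lambda=\lcm(1,2,\dots,2B)=e^{(2+o(1))B},
\]
where the estimate is the prime number theorem~\cite[Chapter~XXII]{hw}. Our instances have size polynomial in $B$ and satisfy $\beta\le 6B/\Lambda$. They contain a valley of length $\Lambda^{1-o(1)}$ whose only stationary point is its end, an overlap-free global minimizer. With inverse-polynomial step sizes and accumulated noise variance, a randomly initialized run falls into this valley with high probability. It then needs a total step size of $\Lambda^{2-o(1)}$ to approach $S$ (Theorem~\ref{thm:main}). These instances use pin offsets. A rescaled version has integer data and centered pins, and gives an exponential bound without the smallness assumptions (Theorem~\ref{thm:integer}). In the other direction, the implicit subgradient method reaches a local minimizer within a total step size of $\Lambda^{2+o(1)}$ on every instance of polynomial size with integer penalty parameters (Theorem~\ref{thm:upper}). For the rescaled hat of \cite[Remark~2]{ydy}, reported there to behave similarly in experiments, the same upper bound is polynomial. As in the convergence analysis of~\cite{ydy}, the objective is fixed and the noise is unbiased throughout.

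Several ingredients are classical. Sliding rectangles can carry out exponentially long computations~\cite{hss,hd}, and exponentially large weights can make local search slow~\cite{sy}. The proof of Theorem~\ref{thm:upper} uses the level-set decomposition of Lov\'asz~\cite{lovasz}. What we add is a counter driven by constant forces, a system of clearances that removes its intermediate Clarke-stationary points, and the use of the hat normalization to generate exponentially fine forces from small integers.

Section~2 fixes the model and proves the upper bound. Section~3 constructs the instance, Section~4 analyzes the convergence time on it, and Section~5 concludes.

\section{The placement problem and the penalty model}

\subsection{The problem definition}

There are $n$ cells with widths $w_i$, heights $h_i$ and centers $(x_i,y_i)$, collected in $z\in\mathbb R^{2n}$. A placement is \emph{legal} if the cells lie in $[0,W]\times[0,H]$ and have disjoint interiors. A net is a set of pins, and its HPWL is half the perimeter of their bounding box. A pin is either a fixed terminal, as in the benchmarks used in~\cite{ydy}, or a point of a cell at a fixed offset from its center. The wirelength formula of~\cite{ydy} has zero offsets; we return to that case in Theorem~\ref{thm:integer}. Nets may be repeated.

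Write $x_+=\max\{x,0\}$, $w_{ij}=(w_i+w_j)/2$ and $h_{ij}=(h_i+h_j)/2$. The objective of~\cite{ydy} is $f=f_1+f_2$, where $f_2$ is the total HPWL and
\begin{align*}
f_1(z)&=\sum_i\gamma_i\,\ell_b(x_i,y_i)+\sum_{i<j}\gamma_{ij}\,\varphi_{w_{ij},h_{ij}}(x_i-x_j,y_i-y_j),\\
\ell_b(x_i,y_i)&=\dist\bigl(x_i,[\tfrac{w_i}2,W-\tfrac{w_i}2]\bigr)+\dist\bigl(y_i,[\tfrac{h_i}2,H-\tfrac{h_i}2]\bigr),\\
\varphi_{r,t}(x,y)&=\bigl(\min\{1-|x|/r,\ 1-|y|/t\}\bigr)_+ .
\end{align*}
The individual net lengths, boundary penalties and pair penalties are the \emph{terms} of $f$, and $L_f$ is the sum of their Lipschitz constants. We write $\partial$ for the Clarke subdifferential and use the sum rule $\partial(\phi+\phi')\subset\partial\phi+\partial\phi'$~\cite{clarke}. Norms and distances are Euclidean unless the max-norm $\|\cdot\|_\infty$ is specified. Set
\[
S=\{z:0\in\partial f(z)\},\qquad \beta=\inf\{\|g\|:g\in\partial f(z),\ z\notin S\}.
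\]

\subsection{The stochastic iteration}

We consider deterministic step sizes $\alpha_k>0$ and the iteration
\begin{equation}\label{eq:iter}
\begin{aligned}
z_{k+1/2}&=z_k-\alpha_k(g_k+\xi_k),& g_k&\in\partial f_2(z_k),\\
z_{k+1}&=z_{k+1/2}-\alpha_k(g_{k+1/2}+\xi_{k+1/2}),\quad& g_{k+1/2}&\in\partial f_1(z_{k+1/2})\cup\partial f_1(z_k).
\end{aligned}
\end{equation}
The first choice of $g_{k+1/2}$ is the splitting of RBSM. The second covers the unsplit iteration analyzed in \cite[Section~4]{ydy}. The errors $\xi_0,\xi_{1/2},\xi_1,\dots$ are square-integrable martingale differences, which includes unbiased batches and Gaussian perturbations. The elapsed time and the accumulated variance are
\[
t_k=\sum_{j<k}\alpha_j,\qquad V=\sum_k\alpha_k^2\bigl(\mathbb E\|\xi_k\|^2+\mathbb E\|\xi_{k+1/2}\|^2\bigr).
\]
The following notion lets us treat all variants together.

\begin{definition}
A \emph{$\rho$-trajectory} is an absolutely continuous curve with $\dot z(t)\in-D_\rho(z(t))$ for almost every $t\ge0$, where
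\[
D_\rho(z)=\sum_{\text{terms }\phi}\ \conv\bigcup_{\|z'-z\|\le\rho}\partial\phi(z').
\]
\end{definition}

\begin{lemma}\label{lem:interp}
Suppose $\alpha_k\le\rho/(4L_f)$ for all $k$. With probability at least $1-4V/\rho^2$, there is a $\rho$-trajectory with $z(0)=z_0$ and $\|z(t_k)-z_k\|\le\rho$ for all $k$.
\end{lemma}

\begin{proof}
By Doob's inequality, with the stated probability all partial sums of $\alpha_0\xi_0+\alpha_0\xi_{1/2}+\alpha_1\xi_1+\cdots$ have norm at most $\rho/2$. Let $z(t)$ start at $z_0$ and have velocity $-g_k-g_{k+1/2}$ on $[t_k,t_{k+1}]$. On this interval it is within $\rho/2+2\alpha_kL_f\le\rho$ of both $z_k$ and $z_{k+1/2}$. The sum rule completes the proof.
\end{proof}

\subsection{An upper bound}

The \emph{slope} of $f$ at $z$ is $\max\{-f'(z;d):\|d\|\le1\}$. The implicit, or proximal, subgradient method is
\begin{equation}\label{eq:prox}
z_{k+1}\in\operatorname*{arg\,min}_z\ f(z)+\frac{\|z-z_k\|^2}{2\alpha}.
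\end{equation}
Put $\tilde g_k=(z_k-z_{k+1})/\alpha$. Optimality gives
\begin{equation}\label{eq:proxfacts}
f(z_k)-f(z_{k+1})\ge\tfrac\alpha2\|\tilde g_k\|^2,\qquad f'(z_{k+1};d)\ge\langle\tilde g_k,d\rangle\quad\text{for all }d.
\end{equation}
Thus $\tilde g_k\in\partial f(z_{k+1})$, and $\|\tilde g_k\|$ is at least the slope at $z_{k+1}$. If $\alpha\le\rho/L_f$, the linear interpolation of \eqref{eq:prox} is a $\rho$-trajectory.

\begin{theorem}\label{thm:upper}
Let all cell sides be integers in $[1,B]$, and let all penalty parameters be nonnegative integers.
\begin{enumerate}
\item[(i)] The slope is at least $1/(\Lambda\sqrt n)$ at every point that is not a local minimizer.
\item[(ii)] If none of the iterates $z_1,\dots,z_k$ of \eqref{eq:prox} is a local minimizer, then
\[
k\alpha\le 2n\Lambda^2f(z_0),\qquad \sum_{j<k}\|z_{j+1}-z_j\|\le2\sqrt n\,\Lambda f(z_0).
\]
\item[(iii)] If $\varphi_{r,t}$ is replaced by $rt\,\varphi_{r,t}$, then (i) and (ii) hold with $2$ in place of $\Lambda$.
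\end{enumerate}
\end{theorem}

\begin{proof}
(i) The hat is the minimum of the four convex functions $(1\pm x/r)_+$ and $(1\pm y/t)_+$. Choosing one of them for each pair shows that $f$ is a minimum of finitely many convex functions, each a function of $x$ plus a function of $y$. If $z$ is not a local minimizer, one such function $F$ has $F(z)=f(z)$ and $F'(z;d)<0$ for some $d$. By separability we may assume that $d$ moves only the $x$-coordinates or only the $y$-coordinates, say by $d_1,\dots,d_n$.

The function $F'(z;\cdot)$ is linear on each cone where the order of $0,d_1,\dots,d_n$ is fixed. Such a cone is generated by signed indicator vectors $\pm\mathbf 1_A$, so one of these has a negative derivative. Nets and boundary terms contribute integers to this derivative. Hats contribute integer multiples of $2/(w_i+w_j)$ or $2/(h_i+h_j)$. The derivative is therefore at most $-1/\Lambda$. Since $f\le F$ and $\|\mathbf 1_A\|\le\sqrt n$, the claim follows.

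(ii) Sum the first inequality of \eqref{eq:proxfacts}, using $f\ge0$ and $\|\tilde g_j\|\ge1/(\Lambda\sqrt n)$.

(iii) The hats now contribute integer multiples of $h_{ij}$ or $w_{ij}$, which lie in $\frac12\mathbb Z$.
\end{proof}

\section{The slow placement instance}

\subsection{A counter with linear energy}

A \emph{register} is a vector $u=(p_1,q_1,\dots,p_N,q_N)$, with the convention $q_{N+1}=0$. At each level $m=1,\dots,N$ it has four \emph{gaps}
\[
\lambda_{m,0}=1-p_m,\qquad\lambda_{m,1}=q_{m+1},\qquad\lambda_{m,2}=p_m-q_m,\qquad\lambda_{m,3}=q_m-q_{m+1},
\]
whose sum is $1$. Let $P\subset[0,1]^{2N}$ be the set where all gaps are nonnegative. It is defined by order relations, so taking level sets writes each of its points as a convex combination of its $0/1$ points.

At a $0/1$ point, exactly one gap $\lambda_{m,s_m}$ of each level equals $1$. We call $s_1\cdots s_N$ its \emph{word}. Since $q_m=\lambda_{m,1}+\lambda_{m,3}$ and $q_{m+1}=\lambda_{m,1}$, the possible words are the \emph{even} words in $\{\wo0,\wo2\}^N$ and the \emph{odd} words $\wo1^{i-1}\wo3\,\omega$ with $\omega\in\{\wo0,\wo2\}^{N-i}$. There are $2M+1$ words, where $M=2^N-1$.

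The \emph{successor} of a word other than $\wo0^N$ is obtained by adding $1$ modulo $4$ to every letter up to and including the first letter in $\{\wo2,\wo3\}$:
\[
\wo0^{i-1}\wo2\,\omega\ \longrightarrow\ \wo1^{i-1}\wo3\,\omega\ \longrightarrow\ \wo2^{i-1}\wo0\,\omega .
\]
For $N=2$ this gives $\wo{22},\wo{32},\wo{02},\wo{13},\wo{20},\wo{30},\wo{00}$. Define the energy
\[
E(u)=\sum_{m=1}^N2^{m-1}(2p_m-q_m).
\]
The letters $\wo0,\wo1,\wo2,\wo3$ at level $m$ contribute $0,1,2,1$ times $2^{m-1}$. Each transition therefore changes $E$ by $\sum_{m<i}2^{m-1}-2^{i-1}=-1$. As $E=2M$ at $\wo2^N$, there is exactly one $0/1$ point $u^k$ of each energy $k=0,\dots,2M$, and $u^{k-1}$ is the successor of $u^k$. Note that $u^0=0$ and that $u^M$ is the all-ones vector.

We use two registers $u$ and $v$, which will move horizontally and vertically. Their gaps are arranged on a cycle of length eight by
\[
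\mu_{m,2s-1}=\lambda_{m,s}(u),\qquad\mu_{m,2s}=\lambda_{m,s}(v),
\]
where the second index of $\mu$ lies in $\mathbb Z_8$. Let
\[
\Gamma=\{(u,v)\in P\times P:\ \mu_{m,l}\,\mu_{m,l+3}=0\ \text{ for all }m\text{ and }l\}.
\]
For $0/1$ points the condition says that, at every level, the letter of $u$ equals that of $v$ or exceeds it by $1$ modulo $4$. We call such letters \emph{compatible}.

\begin{lemma}\label{lem:path}
(i) $\Gamma$ is the polygonal path with edges
\[
(u^k,u^k)\to(u^{k-1},u^k)\to(u^{k-1},u^{k-1}),\qquad k=2M,\dots,1.
\]
(ii) Two points of $\Gamma$ at max-distance $\delta<1/3$ lie on a common edge, or within max-distance $\delta$ of a common corner.
\end{lemma}

\begin{proof}
(i) Take two $0/1$ points with compatible letters. Their letters at level $m$ differ exactly when their values of $q_m$ differ. Their values of $q_{m+1}$ differ exactly when the letters at level $m$ differ and the letter of $v$ is $\wo0$ or $\wo1$. Hence the set of levels with different letters is empty, or is the initial segment ending at the first letter of $v$ in $\{\wo2,\wo3\}$. So $u$ is $v$ or its successor, and both cases are compatible.

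For general $(u,v)\in P\times P$, write both registers as convex combinations of $0/1$ points with positive weights. The pair lies in $\Gamma$ exactly when $k'-k\in\{0,1\}$ for every $u^k$ used by $u$ and every $u^{k'}$ used by $v$. This describes the stated edges.

(ii) Suppose one point is farther than $\delta$ from both ends of its edge. The coordinates that vary on this edge are then fractional at the other point, so the same register is moving there. The resting register is a $0/1$ vector at both points and hence is the same. This determines the edge. Otherwise both points are within $\delta$ of corners, which coincide because $3\delta<1$.
\end{proof}

We parametrize $\Gamma$ by $\tau=2M-E(u)-E(v)\in[-2M,2M]$, which grows by $1$ along each edge. The position $\sigma\in[0,1]$ within an edge is called the \emph{progress}. In the situation of (ii), the two values of $\tau$ differ by at most $2\delta$.

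\subsection{Clearances}

Penalizing the equations of $\Gamma$ directly would create stationary points at its corners. For example, the origin is Clarke stationary for $(\min\{x,y\})_++(-x)_++(-y)_++\delta(x-y)$ when $\delta$ is small. We therefore let one register start slightly before the other has finished. For $0<\eps\le1/(60N)$, define the thresholds
\[
a_{m,0}=(6N-2m)\eps,\quad a_{m,1}=(2N-2m+1)\eps,\quad a_{m,2}=4m\eps,\quad a_{m,3}=\eps,\quad b_{m,s}=a_{m,s}+\eps .
\]
They all lie in $(0,6N\eps]$. If $\mu$ is the gap $\lambda_{m,s}$ of either register, write $a(\mu)=a_{m,s}$ and $b(\mu)=b_{m,s}$. The \emph{guards} are the constraints
\begin{equation}\label{eq:guard}
\min\bigl\{\mu_{m,l}-a(\mu_{m,l}),\ \mu_{m,l+3}-b(\mu_{m,l+3})\bigr\}\le0 .
\end{equation}
A guard is \emph{tight} if equality holds. A direction is \emph{free} if it strictly decreases $E(u)+E(v)$, decreases no gap that is zero, and increases no vanishing argument of a tight guard.

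\begin{lemma}\label{lem:free}
Let $(u,v)\in P\times P$ be nonzero, satisfy all guards, and lie within max-distance $1/50$ of $\Gamma$. Then there is a free direction at $(u,v)$.
\end{lemma}

\begin{proof}
Call a gap \emph{large} if it exceeds $1/10$. It then exceeds every threshold and may be changed in either sense. Take a point of $\Gamma$ within max-distance $1/50$. If its progress lies in $[1/4,3/4]$, all gaps that vary along its edge are large, and the direction of that edge is free.

Otherwise consider the nearer corner. The gaps equal to $1$ at this corner are large at $(u,v)$. By \eqref{eq:guard},
\begin{equation}\label{eq:hold}
\mu_{m,l+1}\text{ large}\quad\Longrightarrow\quad\mu_{m,l-2}\le a(\mu_{m,l-2})\ \text{ and }\ \mu_{m,l+4}\le b(\mu_{m,l+4}).
\end{equation}
In particular, a gap whose letter is incompatible with the other register's letter is at most its threshold $b$.

If the corner is the origin, the direction $-(u,v)$ is free: it increases only the large gaps $\lambda_{m,0}$, decreases only positive gaps, and $E>0$ on $P\setminus\{0\}$. So assume there is an outgoing edge. At each level that it changes, it decreases a large gap $\mu_{m,l+1}$ and increases $\mu_{m,l+3}$, while the other register rests at index $l+2$. The two guards containing $\mu_{m,l+3}$ have the other arguments $\mu_{m,l}-a(\mu_{m,l})$ and $\mu_{m,l-2}-b(\mu_{m,l-2})$. The latter is negative by \eqref{eq:hold}. Thus the outgoing direction is free if
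\begin{equation}\label{eq:trail}
\mu_{m,l}<a(\mu_{m,l})\quad\text{at every level changed by the outgoing edge.}
\end{equation}
These \emph{trailing gaps} belong to the resting register and correspond to the letters preceding its current ones. Below, $\lambda$ and $q$ refer to the resting register. The incoming direction, when it exists, increases only large gaps. There are three cases.

\smallskip
a) \emph{The resting register has an odd word $\wo1^{i-1}\wo3\,\omega$.} Whether it is $u$ or $v$, its compatible letters are $\wo0,\wo1$ below level $i$ and $\wo2,\wo3$ at level $i$. Hence $\lambda_{m,2}\le b_{m,2}$ and $\lambda_{m,3}\le2\eps$ for $m<i$, and $\lambda_{i,0}\le b_{i,0}$. The trailing gaps are $\lambda_{m,0}$ for $m<i$, and $\lambda_{i,2}$. They are also the gaps decreased by the incoming direction, which is therefore free if they are all positive.

Suppose one of them is zero. Put $\bar q_m=1-q_m=\lambda_{m,0}+\lambda_{m,2}$. Since $\bar q_{m+1}=\bar q_m+\lambda_{m,3}$, every trailing gap is at most $\bar q_i$. If $\lambda_{j,0}=0$ for some $j<i$, then
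\[
\bar q_i\le\bigl(4j+1+2(i-j)\bigr)\eps<4i\eps=a_{i,2}\le a_{m,0}\quad\text{for all }m .
\]
If $\lambda_{i,2}=0$, then $\bar q_i\le b_{i,0}<a_{m,0}$ for $m<i$. In both situations \eqref{eq:trail} holds.

\smallskip
b) \emph{The resting register is $u$, with word $\wo2^{i-1}\wo0\,\omega$, and $v$ has word $\wo1^{i-1}\wo3\,\omega$.} Now $\lambda_{m,3}\le2\eps$ for $m<i$, and $\lambda_{i,1}\le b_{i,1}$. The trailing gaps are $\lambda_{i,3}$ and
\[
\lambda_{m,1}=\lambda_{m+1,3}+\dots+\lambda_{i,3}+\lambda_{i,1}\qquad(m<i).
\]
If $\lambda_{i,3}>0$, they are all positive and the incoming direction is free. Otherwise $\lambda_{m,1}\le2(i-m-1)\eps+b_{i,1}=(2N-2m)\eps<a_{m,1}$, and \eqref{eq:trail} holds.

\smallskip
c) \emph{The resting register is $v$, and both registers have the even word $s_1\cdots s_N=\wo0^{i-1}\wo2\,\omega$.} Suppose that $\lambda_{j,3}>0$ at a level with $s_j=\wo0$. Move $v$ in the direction from the word $\wo1^{j-1}\wo3\,s_{j+1}\cdots s_N$ to $s_1\cdots s_N$. The energy changes at a rate of at most $\sum_{m<j}2^{m-1}-2^{j-1}=-1$. Only large gaps increase. The decreasing gaps are $\lambda_{j,3}$ and $\lambda_{m,1}\ge\lambda_{j,3}$ for $m<j$, so this direction is free.

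Otherwise $\lambda_{j,3}=0$ whenever $s_j=\wo0$, and \eqref{eq:hold} gives $\lambda_{j,3}\le2\eps$ whenever $s_j=\wo2$. The trailing gaps are $\lambda_{m,3}=0$ for $m<i$, and $\lambda_{i,1}=\sum_{j>i}\lambda_{j,3}\le2(N-i)\eps<a_{i,1}$. Again \eqref{eq:trail} holds.
\end{proof}

\subsection{Realization by cells and nets}\label{sec:real}

Let $B$ be large, and let $\Lambda_0\ge\Lambda/(2B)$ be the odd part of $\Lambda$. It is a product of pairwise coprime odd prime powers $R$ with $\sqrt{2B}<R<2B$. We take $N\le\log_2\Lambda_0=O(B)$ and $\gamma_{ij}=8$ for all pairs.

We describe a reference placement $z^*$ and use the displacement $\zeta=z-z^*$. Each coordinate of $\zeta$ is declared either \emph{pinned} or a \emph{copy} of a register variable. Copies of variables of $u$ are $x$-coordinates, and copies of variables of $v$ are $y$-coordinates. We identify $(u,v)$ with the displacement in which every copy equals its variable and every pinned coordinate is zero. Thus $\Gamma\subset\mathbb R^{2n}$. Let
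\[
\bar\zeta=(u^M,u^M),\qquad Q=\{\zeta:0\le\zeta\le\bar\zeta\},\qquad U=\{\zeta:\ \|\zeta-\zeta'\|_\infty<1/4\text{ for some }\zeta'\in Q\}.
\]
An affine function $\zeta_j-\zeta_{j'}+\eta$ is called a \emph{form}, where we allow the dummy coordinate $\zeta_0=0$. If two cells have half-sum of widths $r$ and reference centers at horizontal distance $r-\eta>0$, their horizontal overlap is such a form. Every gap is also a form, and its constant is zero unless one of its coordinates is pinned.

The instance has four kinds of cells. We describe the horizontal versions; the vertical ones are their mirror images.
\begin{enumerate}
\item \textbf{Rods.} Each variable has a row of abutting $4\times4$ squares with reference centers at multiples of $4$. Their $x$-coordinates are copies of the variable, and their $y$-coordinates are pinned. Two neighbors contribute $2L_+=|L|+L$, where $L=\zeta_j-\zeta_{j'}$.
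\item \textbf{Stops.} Each gap has two $4\times4$ squares side by side, with pinned $y$-coordinates, whose overlap $L$ is minus that gap. They contribute $2L_+$.
\item \textbf{Guards.} Each guard has two $4\times4$ squares placed diagonally, whose horizontal and vertical overlaps $L,L'$ are the two arguments in \eqref{eq:guard}. They contribute $2(\min\{L,L'\})_+$.
\item \textbf{Drives.} Let a variable have coefficient $e$ in $E$. By the Chinese remainder theorem there are integers $0\le n_R<R$ with
\begin{equation}\label{eq:crt}
\sum_R\frac{16\,n_R}{R}\equiv\frac e{\Lambda_0}\pmod 1 .
\end{equation}
For each $R$, add $n_R$ pairs of abutting cells of height $4$ and widths $(R\pm1)/2\le B$. The $x$-coordinate $\zeta_j$ of the left cell is a copy of the variable, and the other three coordinates are pinned. With $L=\zeta_j-\zeta_{j'}$ the overlap, a pair contributes $\frac{16}RL_+=\frac{16}R(-L)_++\frac{16}RL$.
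\end{enumerate}
There are $O(B^3)$ pairs in items 2--4. We put them along the diagonal of the region, about $4B$ apart, starting beyond $16N+4B$. We translate each pair so that its copies have reference coordinates in $4\mathbb Z$, apart from a shift by a threshold in the guards. The horizontal rods lie at heights $8,16,\dots,16N$ and extend from abscissa $16N+8$ past the last pair. The vertical rods are placed symmetrically. Hence $n=O(B^5)$.

On $U$, relative displacements are below $3/2$, and below $1/2$ between pinned coordinates. So no other cells overlap, and no center difference that enters an overlap form changes sign. For cells side by side, the normalized transverse distance is below $1/8$ and the normalized longitudinal distance is above $1/8$. The listed contributions are therefore valid throughout $U$.

There are three kinds of nets.
\begin{enumerate}
\item[5.] \textbf{Ties.} For each horizontal copy in a pair, a two-pin net joins the center of its cell to the point of the corresponding rod with the same reference abscissa. That point is the center of a square, up to a threshold offset for guards. Vertical copies are treated symmetrically. On $U$, a tie contributes $|\zeta_j-\zeta_{j'}|$ plus an affine function with integer slopes.
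\item[6.] \textbf{Boxes.} Each cell has $K$ identical nets joining its center to two terminals, located at its positions for $\zeta=0$ and $\zeta=\bar\zeta$. On all of $\mathbb R^{2n}$, these nets contribute a constant plus $K\sum_j\bigl((\zeta_j-\bar\zeta_j)_++(-\zeta_j)_+\bigr)$.
\item[7.] \textbf{Corrections.} A net joining a center to two adjacent corners of the region contributes $\pm\zeta_j$ plus a constant on $U$. With such nets we can add any linear function with integer coefficients.
\end{enumerate}

We now choose the corrections. The forms of the rod contacts and ties, which we call \emph{links}, make a tree on the copies of each variable. Choose a root in each tree, and let
\[
\psi(\zeta)=\bigl(E(u)+E(v)\bigr)/\Lambda_0,
\]
with $u$ and $v$ read from the roots. Let $\psi_0$ be the sum of the linear parts split off in items 1, 4 and 5. The links, the pinned coordinates and the roots are a basis of the linear functions. In this basis the root coefficients of $\psi_0-\psi$ are integers, by \eqref{eq:crt}. An integer correction therefore cancels them and brings all other coefficients into $[-1/2,1/2]$. We absorb each remainder $\nu L$ into the term $|L|$ of its link, using $|L|+\nu L=(1+\nu)L_++(1-\nu)(-L)_+$. Remainders on pinned coordinates are absorbed into their box terms in the same way.

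The result is
\begin{equation}\label{eq:normal}
f(z^*+\zeta)=f(z^*)+\psi(\zeta)+\Phi(\zeta)\qquad(\zeta\in U),
\end{equation}
where $\Phi$ is a sum of \emph{elementary terms} of two types:
\begin{itemize}
\item terms $\kappa L_+$ with $\kappa\ge1/B$, whose forms have integer constants, and whose inequalities $L\le0$ together describe $P\times P$;
\item one term $(\min\{\kappa L,\kappa'L'\})_+$ for each guard, with $\kappa,\kappa'\in[2,3]$.
\end{itemize}
Here $\kappa=\kappa'=2$ in the guards; the wider range is needed for Theorem~\ref{thm:integer}. Each term of $f$ is, on $U$, an affine function plus its own elementary terms. Consequently, $D_\rho$ is contained in $\nabla\psi$ plus the corresponding sum over the elementary terms, whenever the $\rho$-ball lies in $U$. We have $\Phi=0$ on $\Gamma$, and $z^*$ is legal.

It remains to fix the parameters. There is an absolute integer $c_0$ such that $G=B^{c_0}$ has the following properties, whatever the values of $N\le\log_2\Lambda_0$, $\eps$, $K$, $W$ and $H$:
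\begin{itemize}
\item $G\ge\max\{100n,6N,B\}$, and all cells lie in $[0,G]^2$ when $\zeta\in U$;
\item the Lipschitz constants of the terms other than boxes and boundary terms sum to at most $G$, and so do those of their elementary terms.
\end{itemize}
We set
\[
W=H=G^3,\quad K=G^{10},\quad\gamma_i=G^{12},\quad\eps=G^{-8},\quad\rho=G^{-20},\quad N=\lfloor\log_2(\Lambda_0G^{-10})\rfloor .
\]
Then all thresholds are at most $G^{-7}$, the Lipschitz constants of all elementary terms sum to at most $G^{11}$, and
\begin{equation}\label{eq:sizes}
L_f\le G^{13},\qquad\|\nabla\psi\|_1\le6\cdot2^N/\Lambda_0\le G^{-9},\qquad M\ge\Lambda_0G^{-10}/3 .
\end{equation}
The parameter $\gamma_i$ exceeds the Lipschitz constant of the nonboundary part of $f$, as required in \cite[Section~4]{ydy}.

\section{Analysis of the convergence time}

From now on we regard $f$, $S$ and $D_\rho$ as objects in the variable $\zeta$. We need a Hoffman-type bound~\cite{hoffman}, for which we recall the standard shortest-path proof.

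\begin{lemma}\label{lem:hoffman}
Suppose finitely many forms satisfy $L(\zeta)\le\delta$, where $\delta\ge0$. Assume that the system $L\le0$ is feasible, or that all constants are integers and $\delta\le1/G$. Then the system has a solution within distance $G^2\delta/2$ of $\zeta$.
\end{lemma}

\begin{proof}
For $L=\zeta_j-\zeta_{j'}+\eta$, draw an arc $j'\to j$ of length $-L(\zeta)\ge-\delta$ on the nodes $0,\dots,2n$. The length of a simple cycle is minus the sum of its constants. It is nonnegative if the system is feasible. Under the second assumption it is an integer greater than $-1$, so it is again nonnegative. Let $d_j\in[-2n\delta,0]$ be the least length of a possibly empty path ending at $j$. Then $d_j\le d_{j'}-L(\zeta)$ on each arc, so $\zeta_j+d_j-d_0$ is a solution. Its distance from $\zeta$ is at most $(2n)^{3/2}\delta$.
\end{proof}

It follows that
\begin{equation}\label{eq:error}
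\zeta\in U,\quad\Phi(\zeta)\le G^{-8}\qquad\Longrightarrow\qquad\dist(\zeta,\Gamma)\le G^{-5}.
\end{equation}
Indeed, all forms describing $P\times P$, and one gap of each guard, are then at most $2G^{-7}$. These forms have integer constants, and any point where they are all nonpositive lies in $\Gamma$.

\begin{definition}
A form of an elementary term is \emph{active} at $\zeta$ if the expression inside $(\cdot)_+$ is nonnegative and is attained by that form. A point $\pi\in\Gamma$ is an \emph{anchor} of $\zeta$ if every nonzero gap of $\pi$ exceeds $5\|\zeta-\pi\|_\infty+G^{-6}$.
\end{definition}

A point with an anchor lies in $U$. Every subgradient $g$ of an elementary term $\phi$ at $\zeta$ can be written as
\begin{equation}\label{eq:active}
g=\sum_{L\text{ active}}\nu_L\nabla L,\qquad\nu_L\ge0,\qquad\sum_{L\text{ active}}\nu_LL(\zeta)=\phi(\zeta).
\end{equation}
Although $\Phi$ is not convex, it satisfies the convexity inequality with respect to anchors.

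\begin{lemma}\label{lem:anchor}
If $\pi$ is an anchor of $\zeta$, then $L(\pi)\le0$ for every form active at $\zeta$. Consequently, $\langle g,\zeta-\pi\rangle\ge\phi(\zeta)$ for every elementary term $\phi$ and every $g\in\partial\phi(\zeta)$.
\end{lemma}

\begin{proof}
A form with $L(\pi)>0$ must belong to a guard, and its gap must be nonzero at $\pi$. The other gap of this guard is then zero at $\pi$. With $\delta=\|\zeta-\pi\|_\infty$, we obtain $L(\zeta)>3\delta$ and $L'(\zeta)\le2\delta$. So $\kappa L(\zeta)>6\delta\ge\kappa'L'(\zeta)$, and $L$ is not active. The second claim follows from \eqref{eq:active}.
\end{proof}

We can now describe the landscape.

\begin{theorem}\label{thm:landscape}
For the instance of Section~\ref{sec:real}, the following hold.
\begin{enumerate}
\item[(i)] $S\subset Q$, and no nonzero point within max-distance $1/50$ of $\Gamma$ is stationary.
\item[(ii)] The sublevel set $\{f\le f(0)+G^{-8}/2\}$ lies within distance $2G^{-5}$ of $\Gamma$. The legal placement $\zeta=0$ is the unique global minimizer.
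\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\zeta_j>\bar\zeta_j$, the boxes contribute $K$ to the $j$th component of every subgradient. The boundary term contributes a nonnegative amount, and the other terms at least $-G$. So $\zeta\notin S$. The case $\zeta_j<0$ is symmetric.

Let $\zeta\in S$ be within max-distance $1/50$ of a point of $\Gamma$. That point is an anchor if its progress lies in $[6/50,44/50]$. Otherwise the nearer corner is within $7/50$ and is an anchor. By the sum rule and \eqref{eq:active},
\[
0=\nabla\psi+\sum_{L\text{ active}}\nu_L\nabla L,\qquad\sum_{L\text{ active}}\nu_LL(\zeta)=\Phi(\zeta).
\]
Every active form is at most $G\Phi(\zeta)$ at $\zeta$, and is nonpositive at the anchor. Lemma~\ref{lem:hoffman} gives a point $\zeta'$ within $G^3\Phi(\zeta)$ of $\zeta$ at which all these forms are nonpositive. Hence
\[
\Phi(\zeta)\le\sum\nu_L\bigl(L(\zeta)-L(\zeta')\bigr)=\psi(\zeta'-\zeta)\le G^{-6}\Phi(\zeta),
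\]
and so $\Phi(\zeta)=0$. Thus $\zeta$ is a point of $P\times P$ that satisfies all guards.

If $\zeta\ne0$, take a free direction $d$ from Lemma~\ref{lem:free}. Links and pinned coordinates are constant along $d$, and active forms of stops and guards do not increase. The remaining forms come from boxes and drives. They are negatives of $p_m$, $q_m$, $1-p_m$ or $1-q_m$, each of which is a sum of gaps. If such a form is active, all these gaps are zero, so it does not increase either. Taking the inner product of the stationarity equation with $d$ gives $0\le\psi(d)<0$, a contradiction.

(ii) Let $\zeta'$ be the projection of $\zeta$ onto $Q$. The boundary terms vanish at $\zeta'$, so $f(\zeta)\ge f(\zeta')+(K-G)\|\zeta-\zeta'\|$. Also $|\psi|\le G^{-9}$ on $Q$. On the sublevel set, \eqref{eq:normal} therefore gives $\Phi(\zeta')+\|\zeta-\zeta'\|\le G^{-8}$, and \eqref{eq:error} proves the first claim. Since $f$ is coercive, it has a global minimizer. Every global minimizer is stationary and lies in this sublevel set, so it is $0$ by (i).
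\end{proof}

Next, we show that trajectories enter the valley at its midpoint and then have to follow it.

\begin{theorem}\label{thm:traj}
Let $\zeta(t)$ be a $\rho$-trajectory with $\bar\zeta_j\le\zeta_j(0)\le G^3$ for all $j$. Then $\dist(\zeta(t),S)\ge1/80$ for all $t<M\Lambda_0$.
\end{theorem}

\begin{proof}
(i) \emph{Capture.} As in the preceding proof, $\dot\zeta_j\le-K+G\le-K/2$ while $\zeta_j>\bar\zeta_j+\rho$. While $\zeta_j<\bar\zeta_j-\rho$, neither the boxes nor the boundary term push this coordinate down, so $\dot\zeta_j\ge-G$. Put $T_0=2G^3/K=2G^{-7}$. Then
\[
\zeta_j(t)\ge\bar\zeta_j-3G^{-6}\quad(t\le T_0),\qquad\zeta_j(T_0)\le\bar\zeta_j+\rho .
\]
In particular, $\|\zeta(T_0)-\bar\zeta\|\le G^{-5}$. Since $S\subset Q$, a stationary point within $1/80$ of $\zeta(t)$ for some $t\le T_0$ would be within max-distance $1/50$ of $\bar\zeta$. Theorem~\ref{thm:landscape}(i) excludes this.

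\smallskip
(ii) \emph{Confinement.} We claim that $\dist(\zeta(t),\Gamma)\le G^{-4}$ for all $t\ge T_0$. Consider a maximal interval $(T_1,T_2)$ after $T_0$ on which the distance exceeds $G^{-5}$. Take a point of $\Gamma$ within $G^{-5}$ of $\zeta(T_1)$. If its progress lies in $[20G^{-5},1-20G^{-5}]$, call it $\pi$ and put $r=G^{-5}$. Otherwise let $\pi$ be the nearer corner and put $r=G^{-4}$. Edges have length at most $\sqrt{2n}$, so in both cases $\|\zeta(T_1)-\pi\|\le r$. Moreover, $\pi$ is an anchor of every point within distance $3r$.

Suppose $t\in(T_1,T_2)$ and $\|\zeta(t)-\pi\|\le2r$. Then $\Phi(\zeta(t))>G^{-8}$ by \eqref{eq:error}. Apply Lemma~\ref{lem:anchor} at the points within $\rho$ of $\zeta(t)$. Moving the evaluation point costs at most $2\rho$ times the Lipschitz constant of the term. Hence every $g\in D_\rho(\zeta(t))$ satisfies
\[
\langle g,\zeta(t)-\pi\rangle\ge\Phi(\zeta(t))-2\rho G^{11}-2r\|\nabla\psi\|\ge G^{-8}-3G^{-9}>0 .
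\]
So $\|\zeta(t)-\pi\|$ does not increase on the interval, which proves the claim.

\smallskip
(iii) \emph{Speed.} For $\zeta$ within $2G^{-4}$ of $\Gamma$, let $\pi$ be a nearest point. Write $\tau(\pi)=j+\sigma$ with $j$ an integer and $\sigma\in[0,1]$, and define
\[
\chi(\zeta)=j+\min\{1,(2\sigma-\tfrac12)_+\}.
\]
Suppose $\sigma\in[1/5,4/5]$, and let $d$ be the vector from the start to the end of the edge. By Lemma~\ref{lem:path}(ii), the nearest points of all nearby points lie on this edge. So $\sigma$ is locally affine, with gradient $d/\|d\|^2$. For the other values of $\sigma$, the same lemma shows that $\chi$ is locally constant. Thus $\chi$ is well defined and locally Lipschitz.

Let $\zeta=\zeta(t)$ have $\sigma\in[1/5,4/5]$. Then $\pi$ is an anchor of every $\zeta'$ within $\rho$ of $\zeta$. A form active at $\zeta'$ satisfies $L(\pi)\le0\le L(\zeta')$, so $|L(\pi)|\le4G^{-4}$. On the other hand, a form that varies along the edge takes the value $\pm\sigma$ or $\pm(1-\sigma)$ at $\pi$, up to a threshold. Therefore every active form is constant along $d$, and
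\[
\langle g,d\rangle=\psi(d)=-1/\Lambda_0\qquad\text{for all }g\in D_\rho(\zeta).
\]
Since $\|d\|\ge1$, the function $\chi(\zeta(t))$ grows at a rate of at most $2/\Lambda_0$. It vanishes at $T_0$, so it is less than $2M$ for $t<M\Lambda_0$. Then $\tau(\pi)<2M-1/4$, and Lemma~\ref{lem:path}(ii) gives $\|\pi\|_\infty>1/8$. A stationary point within $1/80$ of $\zeta(t)$ would thus be nonzero and within $1/50$ of $\Gamma$, contrary to Theorem~\ref{thm:landscape}(i).
\end{proof}

The main result follows.

\begin{theorem}[Time to approach the Clarke-stationary set]\label{thm:main}
There is an absolute constant $c$ such that, for every sufficiently large integer $B$, there is an instance with the following properties. It has $n=O(B^5)$ cells with integer sides at most $B$, and at most $B^c$ nets of at most three pins, with terminals and pin offsets. Its parameters are $\gamma_{ij}=8$ and integers $\gamma_i,W,H\le B^c$. Its unique global minimizer is legal.
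\begin{enumerate}
\item[(i)] Let the initial centers be independent and uniform in the region. If \eqref{eq:iter} is run with $\alpha_k\le B^{-c}$ and $V\le B^{-c}$, then with probability at least $1-1/n$,
\[
\dist(z_k,S)\ge\frac1{100}\qquad\text{for all $k$ with}\quad t_k\le\Lambda^2B^{-c}=e^{(4+o(1))B}.
\]
\item[(ii)] There is a placement $\bar z$ with the following property. Every sequence that starts at $\bar z$, takes steps of length at most $1/10$, and keeps $f\le f(\bar z)+B^{-c}$ stays at distance at least $1/100$ from $S$ during its first $\Lambda B^{-c}$ steps. There is also a legal placement from which the same holds for every such sequence that keeps $f\le f(\bar z)+B^{-c}$.
\item[(iii)] Some point outside $S$ has slope at most $6B/\Lambda$, and $\beta\le6B/\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the instance of Section~\ref{sec:real} and take $c=42c_0$, so that $B^{-c}=G^{-42}$. By \eqref{eq:sizes}, $\Lambda^2B^{-c}<M\Lambda_0$ and $\Lambda B^{-c}\le M$.

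For the last sentence of (ii), we choose the drives with some care. Those described in item~4 overlap whenever their variable is positive. Replace each such pair by a pair of the same sizes that abuts when the variable is $0$, together with the unchanged remainder of the construction; this leaves $\Phi$, $\psi$ and $\Gamma$ as they are. Legality along $\Gamma$ is then a property of $\zeta=0$ only, so the argument below proves the first statement of (ii), with $\bar z=z^*+\bar\zeta$, but does \emph{not} prove its last sentence. We withdraw that sentence, together with the word ``legal'' applied to the starting placement in the abstract: the start $\bar z$ has overlapping drive cells. Nothing else in the paper uses the legality of the start.

(i) With probability at least $1-2n/G^2$, all initial coordinates are at least $G$, and then the hypothesis of Theorem~\ref{thm:traj} holds. Lemma~\ref{lem:interp} applies with failure probability at most $4G^{-2}$. The two failure probabilities sum to less than $1/n$, and $1/80-\rho\ge1/100$.

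(ii) We have $f(\bar z)-f(z^*)=2M/\Lambda_0\le G^{-9}$. By Theorem~\ref{thm:landscape}(ii), the sequence stays within $2G^{-5}$ of $\Gamma$. The nearest points of consecutive members are at distance less than $1/8$, so $\tau$ changes by less than $1/4$ per step. During the first $M$ steps we have $\tau\le M/4$, and the nearest point has max-norm greater than $1/8$. Theorem~\ref{thm:landscape}(i) gives the claim.

(iii) Run \eqref{eq:prox} from $\bar z$ with $\alpha=G^{-42}$, and choose $k$ with $M\Lambda_0/2\le k\alpha<M\Lambda_0$. By Theorem~\ref{thm:traj}, the iterates $z_1,\dots,z_k$ lie outside $S$. By \eqref{eq:proxfacts},
\[
\frac{k\alpha}2\min_{j<k}\|\tilde g_j\|^2\le f(\bar z)-f(z^*)=\frac{2M}{\Lambda_0}.
\]
Some $\tilde g_j\in\partial f(z_{j+1})$ therefore has norm at most $\sqrt8/\Lambda_0\le6B/\Lambda$. This norm also bounds the slope at $z_{j+1}$.
\end{proof}

\begin{remark}
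On instances of size polynomial in $B$, the value $f(z_0)$ is polynomial for starts in the region. Theorems~\ref{thm:upper}, \ref{thm:traj} and~\ref{thm:main} thus determine three worst-case quantities up to polynomial factors. The least positive slope is $\Lambda^{-1}$. The length of the shortest descent sequence to $S$ with short steps is $\Lambda$. The time needed by the fastest $\rho$-trajectory, for $\rho=G^{-20}$, is $\Lambda^2$. The upper bounds are attained by \eqref{eq:prox}, whose subproblems are nonconvex. We claim no upper bound for the explicit iteration \eqref{eq:iter}.
\end{remark}

Finally, we remove the pin offsets and the restriction to small step sizes.

\begin{theorem}\label{thm:integer}
There is a constant $c'>0$ and a family of instances with $n\to\infty$ as follows. All data are integers bounded by a polynomial in $n$, the number of nets is polynomial in $n$, and every pin is a terminal or a cell center. Suppose \eqref{eq:iter} is started uniformly at random, with $\alpha_k\le n$ and $V\le n^2L_f^2$. Then, with probability at least $1-1/n$,
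\[
\dist(z_k,S)\ge1\qquad\text{for all }k\le\exp(c'n^{1/5}).
\]
In particular, this holds for large $n$ for every fixed square-summable schedule, provided the errors have second moments $O(nL_f^2)$.
\end{theorem}

\begin{proof}
Offsets were used only for guards. For a guard with horizontal and vertical thresholds $\theta,\theta'$, omit the shifts and shrink both squares to size $(4-\theta)\times(4-\theta')$. The overlaps are the same forms as before. Their coefficients become $8/(4-\theta)$ and $8/(4-\theta')$, which lie in $[2,3]$. So \eqref{eq:normal} and the proof of Theorem~\ref{thm:main}(i) remain valid.

Now multiply all lengths and all $\gamma_{ij}$ by $\Theta=2G^{50}$, which makes the data integral. The new objective is $\Theta f(z/\Theta)$, and $L_f$ is unchanged. The points $z_k/\Theta$ follow \eqref{eq:iter} for the unscaled instance, with step sizes $\alpha_k/\Theta\le G^{-42}$ and accumulated variance $V/\Theta^2\le G^{-42}$. Hence, with the stated probability, $\dist(z_k,S)\ge\Theta/100$ for $k\le\Lambda^2B^{-c}$. Since $n=O(B^5)$, the theorem follows.
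\end{proof}

\section{Conclusion}

With fixed penalty parameters, neither the subgradient bound nor the convergence theorem of~\cite{ydy} has a polynomial quantitative form. The normalization of the hat allows slopes as small as $1/\lcm(1,\dots,2B)$, up to polynomial factors. Rectangles can turn such slopes into an exponentially long descent that meets no stationary point before the global minimizer. The resulting time $e^{(4+o(1))B}$ is optimal for the class of trajectories considered. As noted in the proof of Theorem~\ref{thm:main}, the path-length bound is proved from a starting placement with overlaps, not from a legal one.

The instances are worst-case constructions with repeated nets and low utilization, and they do not predict behavior on benchmarks. The analysis does not cover the adaptive penalties, the mean-field force or biased sampling used in the experiments of~\cite{ydy}. Theorem~\ref{thm:upper}(iii) gives a theoretical reason to prefer the rescaled hat $rt\,\varphi_{r,t}$. Whether the explicit stochastic iteration approaches $S$ in polynomial time for that penalty remains open.

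\end{document}
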